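# Concept Algebra with Confounded Prompts

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept algebra steers a text-to-image model by adding and projecting the scores of prompts. Its guarantees require prompts that move one concept and leave the others alone. When concepts are correlated in the training data, prompts naming a single concept do not behave this way. We show that this confounding can be undone at generation time, without knowing it.

Suppose that $k$ finite-valued concepts have an arbitrary joint law and are causally separable at every noise level, and that each value of each concept has a prompt. Then the score of every combination in the affine hull of the training combinations is an exact matrix-weighted average of the confounded scores. The weights solve the semidefinite program of quantum state discrimination. For binary concepts, they are computed from $2k+1$ score evaluations at the current image.

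For bounded data and learned scores, we give a finite-step sampler whose guarantee needs no separability. With small steps, and on average over the training combinations, its KL error exceeds that of the best target-independent routing of image directions to exact single-concept models by at most $131\sum_i\sqrt{\kappa_i}\log_2L_i$. Here concept $i$ has $L_i$ values and its own sampler has error $\kappa_i\le1$. For binary concepts, no method has a better worst-case rate.

## 1 Introduction

Text-controlled generative models inherit the correlations of their training data. A prompt that names one concept therefore moves many others. Asking for a nurse changes the profession of the person depicted, and also their likely sex, clothing and surroundings.

Wang, Gui, Negrea and Veitch [Wan+23] formalized this limitation of prompting as *confounding* and proposed *concept algebra* as a remedy. To control the sex of the nurse, they take the difference between the scores of "a woman" and "a man" as a sex direction, and edit the score of "a nurse" along it. They prove that this works when the concepts act on separate parts of the image in orthogonal directions, and when the two prompts defining the direction elicit the same distribution of professions.

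The last requirement is a problem. If "a nurse" is skewed toward women, then "a woman" is skewed toward nurses. So the direction is contaminated exactly when there is confounding to remove. One could try prompts that fix every other concept explicitly. With many concepts, however, this presupposes that the model already follows long compound prompts.

Can the right algebra be recovered from the confounded prompts alone? The prospects look poor. For $k$ binary concepts, the confounding has $2^k-1$ unknown parameters, and its effect changes with the image and the noise level. We observe only $2k$ single-concept scores and the unconditional score.

We show that these suffice. The idea is to *allocate* the directions of image space among the concepts, so that each direction is steered by the concept whose prompts explain the most variation along it. A concept's indirect effect on a direction is a conditional expectation of the direct effect, so it cannot have larger variance. Section 3 turns this into an exact formula under the separability and orthogonality assumptions of [Wan+23]. Section 4 drops these assumptions and allows learned scores. It bounds the average sampling error relative to the best possible allocation, and shows that the dependence on model error is optimal for binary concepts.

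## 2 A Latent Concept View of Confounding

**Concepts and Prompts** Let $Z=(Z_1,\dots,Z_k)$ be concept variables with an arbitrary joint law $P$. Concept $i$ takes $L_i\ge2$ values, each with positive probability. Every combination $z$ has an image density $p(y\mid z)$ on $\mathbb R^d$, even if $P(z)=0$. Wherever we use scores, we assume these densities are positive and differentiable. This is automatic for the noised image $Y_t=Y+\sqrt t\,G$, where $G$ is standard Gaussian.

A *single-concept prompt* says that $Z_i=a$ and nothing else, so it elicits $p(y\mid Z_i=a)$. In the terminology of [Wan+23], concept $i$ is complete for the prompt, and the prompt fixes its value. We assume there is one such prompt for each $i$ and $a$. At a fixed image $y$, write

$$
s[z]=\nabla\log p(y\mid z),\qquad s_i[a]=\nabla\log p(y\mid Z_i=a),\qquad s_0=\nabla\log p(y).
$$

We can query $s_i[a]$ and $s_0$, and we want $s[z]$. Differentiating the mixture densities gives

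$$
s_i[a]=\mathbb E\big[s[Z]\mid Z_i=a,\,Y=y\big],\qquad s_0=\mathbb E\big[s[Z]\mid Y=y\big].\tag{1}
$$

**Causal Separability** Following [Wan+23], $Y$ is *causally separable* if $Y=g(Y^1,\dots,Y^k,\xi)$ for a diffeomorphism $g$, where

$$
p(y^1,\dots,y^k,\xi\mid z)=p(\xi)\prod_ip(y^i\mid z_i)\quad\text{for all }z.
$$

Their *orthogonality condition*, in the form their proofs use, is $J_iJ_j^\top=0$ for $i\ne j$, where $J_i$ is the Jacobian of $y\mapsto y^i$. Neither condition restricts $P$. We need only the following consequence.

**Definition 2.1.** The score is *orthogonally disentangled* at $y$ if $s[z]=v_0+\sum_iv_i(z_i)$ for all $z$, for vectors satisfying $v_i(a)\perp v_j(b)$ whenever $1\le i<j\le k$.

**Lemma 2.2.**

(i) If $Y$ is causally separable and the orthogonality condition holds, its score is orthogonally disentangled at every point.

(ii) If $Y_t$ is causally separable for all $t$ in an open interval, its score is orthogonally disentangled at every point, for all such $t$.

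The proof is in Appendix B. The hypothesis of (ii) holds, for example, when $g$ is an unknown rotation and the mechanisms $p(y^i\mid z_i)$ are arbitrary.

**Overlap** Let $e(z)\in\{0,1\}^{\sum_iL_i}$ concatenate the one-hot encodings of $z_1,\dots,z_k$. A function of $z$ is a sum of single-concept terms exactly when it is linear in $e(z)$. The next notion is the discrete affine hull of [Mah+25].

**Definition 2.3.** The *hull* of $P$ is the set of $z$ such that $e(z)\in\operatorname{span}\{e(z'):P(z')>0\}$.

The hull can be exponentially larger than the support. If the data contain one combination and all its one-concept modifications, the hull contains every combination.

## 3 Concept Allocation

We seek a formula that takes each direction of $s[z]$ from the prompt responsible for it. The first step is to say what it means to divide up the directions. For $A\succeq0$, write $|v|_A^2=v^\top Av$.

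**Definition 3.1.** An *allocation* is a tuple $\Pi=(\Pi_1,\dots,\Pi_k)$ of positive semidefinite matrices with $\sum_i\Pi_i=I$. The *variation matrix* of concept $i$ at $y$ is

$$
F_i=\sum_am_i(a)\,(s_i[a]-s_0)(s_i[a]-s_0)^\top,\qquad m_i(a)=P(Z_i=a\mid Y=y).
$$

An allocation is *optimal* if it maximizes $\sum_i\operatorname{tr}(\Pi_iF_i)$.

Optimal allocations exist by compactness. In quantum information, an allocation is a measurement. Up to normalization, an optimal allocation is a minimum-error measurement for distinguishing the weighted states $F_i$ [YKL75; Hel76].

**Computing the Allocation** The matrix $F_i$ involves only concept $i$. Since $s_0=\sum_am_i(a)s_i[a]$, a binary concept has

$$
F_i=-(s_i[+]-s_0)(s_i[-]-s_0)^\top.
$$

Thus $2k+1$ score evaluations determine the program for binary concepts. In general, the $m_i(a)$ are the barycentric coordinates of $s_0$ when the $s_i[a]$ are affinely independent. They can also be tracked during sampling, starting from the base rates of concept $i$, as in Section 4.

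The ranges of the $F_i$ span a subspace of dimension at most $\sum_i(L_i-1)$. Compressing an allocation to this subspace preserves its value. So we can solve the semidefinite program there and give the orthogonal complement to concept 1. For $k=2$, we may take $\Pi_1$ to be the projection onto the positive eigenspace of $F_1-F_2$.

**Why Maximize Variation** The next lemma holds without any separability assumption.

**Lemma 3.2.** For every allocation $\Pi$, with expectations conditional on $Y=y$,

$$
\mathbb E\Big|s[Z]-\sum_i\Pi_is_i[Z_i]\Big|^2\le\sum_i\mathbb E\big|s[Z]-s_i[Z_i]\big|^2_{\Pi_i}
=\mathbb E|s[Z]-s_0|^2-\sum_i\operatorname{tr}(\Pi_iF_i).\tag{2}
$$

*Proof.* For vectors $r_i$, put $r=\sum_i\Pi_ir_i$. Expanding $\sum_i|r_i-r|^2_{\Pi_i}\ge0$ gives

$$
\Big|\sum_i\Pi_ir_i\Big|^2\le\sum_i|r_i|^2_{\Pi_i}.\tag{3}
$$

This proves the inequality. By (1), $s[Z]-s_i[Z_i]$ has conditional mean zero given $Z_i$. Hence

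$$
\mathbb E|s[Z]-s_0|^2_{\Pi_i}=\mathbb E\big|s[Z]-s_i[Z_i]\big|_{\Pi_i}^2+\operatorname{tr}(\Pi_iF_i).
$$

Sum over $i$. ∎

On the right of (2), everything we cannot observe sits in a term that does not depend on $\Pi$. So we can minimize the bound without being able to evaluate it.

**Exact Deconfounding** Under the assumptions of concept algebra, the minimum is zero.

**Theorem 3.3.** Let $P$ be arbitrary, and suppose the score is orthogonally disentangled at $y$. Then every optimal allocation satisfies

$$
s[z]=\sum_{i=1}^k\Pi_i\,s_i[z_i]\qquad\text{for all }z\text{ in the hull of }P.\tag{4}
$$

Conversely, if $P$ has full support and some allocation satisfies (4), then the score is orthogonally disentangled at $y$.

*Proof.* Write $\ell(\Pi)$ for the middle expression in (2). For $i\ge2$, let $\Pi_i^*$ project onto the span of the vectors $v_i(a)$, and set $\Pi_1^*=I-\sum_{i\ge2}\Pi_i^*$. For every $i$, the vector $\Pi_i^*s[z]=\Pi_i^*v_0+v_i(z_i)$ depends only on $z_i$. By (1), it equals $\Pi_i^*s_i[z_i]$. Thus $\ell(\Pi^*)=0$.

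By (2), an optimal $\Pi$ minimizes $\ell$, so $\ell(\Pi)=0$. The posterior of $Z$ has the same support as $P$. Therefore

$$
\Pi_i\big(s[z]-s_i[z_i]\big)=0\tag{5}
$$

for all $i$ and all $z$ in that support. The left side is linear in $e(z)$, so (5) holds throughout the hull. Summing over $i$ gives (4).

For the converse, (4) and (1) give, conditionally on $Y=y$,

$$
\mathbb E|s[Z]-s_0|^2=\sum_i\mathbb E\big\langle s[Z]-s_0,\ \Pi_i(s_i[Z_i]-s_0)\big\rangle=\sum_i\operatorname{tr}(\Pi_iF_i).
$$

So $\ell(\Pi)=0$, and (5) holds for all $z$. Fix a combination $z^\circ$ and put $v_i(a)=\Pi_i(s_i[a]-s_i[z_i^\circ])$. By (4), $s[z]=s[z^\circ]+\sum_iv_i(z_i)$. In particular, $v_i(a)$ is the score difference of two combinations that differ only in concept $i$. By (5), $\Pi_jv_i(a)=0$ for $j\ne i$. Since $v_j(b)$ lies in the range of $\Pi_j$, it is orthogonal to $v_i(a)$. ∎

In words: apply $\Pi_i$ to the confounded prompt for concept $i$, and add the results. In particular, if $z$ and $z'$ lie in the hull and differ only in concept $i$, then

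$$
s[z]-s[z']=\Pi_i\big(s_i[z_i]-s_i[z_i']\big).
$$

This recovers the uncontaminated direction that concept transfer and concept projection require. Combining the theorem with Lemma 2.2 gives the diffusion version.

**Corollary 3.4.** Suppose $Y_t$ is causally separable for every $t>0$. Then (4), computed from the exact single-concept quantities of $Y_t$, gives the score of $Y_t$ given $z$ at every image and noise level, for every $z$ in the hull.

Any score-based sampler then behaves as though it had an ideal prompt for $z$. To elicit a concept distribution $Q$ on the hull, first draw $z\sim Q$.

### 3.1 Examples

**The male nurse** Let $Z\in\{\pm1\}^2$ have mean zero and correlation $\rho\in(0,1)$. Read $Z_1=1$ as `male` and $Z_2=-1$ as `nurse`. Let $Y=Z+G$ and consider $y=0$. Then

$$
s[z]=z,\qquad s_0=0,\qquad s_1[a]=a(1,\rho),\qquad s_2[a]=a(\rho,1).
$$

The target score is $(1,-1)$. Adding the two prompts gives $(1-\rho)(1,-1)$, which vanishes as $\rho\to1$. Projection replaces the component of $s_2[-1]$ along the prompted sex direction by $s_1[1]$. The result tends to $(1,1)$, so this edit reverses the profession.

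In contrast, $F_1-F_2=(1-\rho^2)\operatorname{diag}(1,-1)$. The optimal allocation consists of the two coordinate projections, and (4) returns $(1,-1)$ for every $\rho$.

**Interacting attributes** The appearance of sex depends on species, which is a failure case in [Wan+23]. Suppose one part of the image depends on (species, sex) and another on (species, habitat). We may treat these two pairs as the concepts, provided each pair can be prompted. Their shared attribute is simply a constraint on the support of $P$. So Theorem 3.3 applies whenever the two parts are separable and orthogonal.

**Necessity of assumptions** The hull cannot be enlarged. Let $O$ be the reflection that fixes $\operatorname{span}\{e(z):P(z)>0\}$ and negates its orthogonal complement. The models $Y=e(Z)+G$ and $Y=Oe(Z)+G$ are causally separable at every noise level and give the same joint law of $(Z,Y)$. They disagree on every combination outside the hull.

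Orthogonality cannot be dropped from a pointwise formula. In the nurse example, take instead $Y=C(Z+G)$, where $C=\operatorname{Cov}(Z)$. This model is causally separable. At $y=0$ we have $s[z]=C^{-1}z$, which depends on $\rho$. But $s_1[a]=(a,0)$, $s_2[a]=(0,a)$ and $m_i(a)=1/2$ do not.

Without orthogonality, the single-concept distributions still determine the answer globally.

**Proposition 3.5.** Suppose two causally separable models $(P,p)$ and $(P',p')$, with positive densities, give the same law of $(Z_i,Y)$ for each $i$. Then $p(\cdot\mid z)=p'(\cdot\mid z)$ for every $z$ in the hull of $P$.

(Proof in Appendix B.)

## 4 Concept Allocation with Learned Scores

Real scores are inexact, and real concepts are not exactly separable. Moreover, the optimal allocation can change abruptly when the $F_i$ are perturbed. We now show that the sampling error is nevertheless stable.

**Samplers** Assume that $Y$ lies in a compact convex set $K$ of diameter $D$. It need not have a density. Fix a step size $h$ and a horizon $T=Nh$. We use the stochastic localization form of a diffusion model [Mon23; RP25]:

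$$
R_0=0,\qquad R_{n+1}=R_n+hY+\sqrt h\,G_n\qquad(0\le n<N),
$$

where the $G_n$ are independent standard Gaussians, independent of $(Z,Y)$. For $n\ge1$, the image $y=R_n/(nh)$ is a copy of $Y_t$ with $t=1/(nh)$, and it is sufficient for $(Z,Y)$ given the history $R_{0:n}$. Define the denoisers

$$
\mu_n(z)=\mathbb E[Y\mid Z=z,R_{0:n}],\qquad\mu_{i,n}(a)=\mathbb E[Y\mid Z_i=a,R_{0:n}].
$$

By Tweedie's formula, each is $y+ts$ for the corresponding score $s$ of $Y_t$. Since $\sum_i\Pi_i=I$, Section 3 applies equally to denoisers.

A sampler replaces $Y$ in the recursion by a bounded drift $b_n(c,R_{0:n})$ and outputs $R_N/T$. Here $c$ is the requested value of a label $C$, which is either $Z$ or one $Z_i$. Its error is

$$
\operatorname{Err}(b)=\mathbb E_C\operatorname{KL}\big(\operatorname{Law}(R_{0:N}\mid C)\ \big\|\ \text{law of the sampler's path given }C\big).
$$

This bounds the average KL divergence between the law of $Y_{1/T}$ given $C$ and the law of the output.

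We are given learned denoisers $\hat\mu_{i,n}(a)$, which are functions of the history with values in $K$, and positive estimated base rates $\hat m_{i,0}$. The *error of the model for concept $i$* is

$$
\kappa_i=\operatorname{Err}(\hat\mu_i)+\operatorname{KL}\big(\operatorname{Law}(Z_i)\,\|\,\hat m_{i,0}\big).
$$

This measures each prompt only on its own data. By Lemma B.1, $\operatorname{Err}(\hat\mu_i)$ is the usual excess denoising loss plus a discretization error of at most $hD^2/2$.

**Definition 4.1.** At step $n$, the *allocation sampler* forms the covariance $\hat F_{i,n}$ of $\hat\mu_{i,n}(a)$ under $a\sim\hat m_{i,n}$. It chooses an allocation $\hat\Pi_n$ maximizing $\sum_i\operatorname{tr}(\Pi_i\hat F_{i,n})$, by a fixed measurable rule. It steps with drift

$$
\hat b_n(z)=\sum_i\hat\Pi_{i,n}\,\hat\mu_{i,n}(z_i),
$$

and updates the weights by Bayes' rule:

$$
\hat m_{i,n+1}(a)\propto\hat m_{i,n}(a)\exp\Big(\langle\hat\mu_{i,n}(a),R_{n+1}-R_n\rangle-\tfrac h2|\hat\mu_{i,n}(a)|^2\Big).\tag{6}
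$$

**The Benchmark** A *routing* is any sequence of allocations in which $\Pi_n$ is a function of $R_{0:n}$. It may use full knowledge of the data distribution, but not the requested $z$. Put

$$
\mathcal L(\Pi)=\frac h2\sum_{n<N}\sum_i\mathbb E\big|\mu_n(Z)-\mu_{i,n}(Z_i)\big|^2_{\Pi_{i,n}},\qquad\Gamma=\inf_\Pi\mathcal L(\Pi).
$$

Routings made of orthogonal projections include switching prompts over time, image-dependent spatial masks, and splitting by frequency band. For such routings, (3) is an equality. By Lemma B.1, applying one of them to the *exact* single-concept denoisers has error exactly $\operatorname{Err}(\mu)+\mathcal L(\Pi)$.

**Theorem 4.2.** Let $(Z,Y)$ have any joint law with $Y\in K$. Suppose $hD^2\le1$ and every $\kappa_i\le1$. Then the allocation sampler satisfies

$$
\operatorname{Err}(\hat b)\le\operatorname{Err}(\mu)+\Gamma+131\sum_{i=1}^k\sqrt{\kappa_i}\,\log_2L_i.
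$$

If, in addition, the score of $Y_{1/(nh)}$ is orthogonally disentangled everywhere for $1\le n<N$, then

$$
\operatorname{Err}(\hat b)\le hD^2+131\sum_{i=1}^k\sqrt{\kappa_i}\,\log_2L_i.
$$

(Proof in Appendix B.)

In words: the sampler does nearly as well as an oracle that has perfect single-concept models and knows the best way to route them. It makes $\sum_iL_i$ model calls per step. Given the $\kappa_i$, the extra error does not depend on the dimension, the horizon or the strength of the confounding.

**Optimality** The square root cannot be avoided, even by a method that knows $P$.

**Theorem 4.3.** There is an absolute constant $c>0$ with the following property. Let $k$ be even, $0<\varepsilon\le1/2$ and $T\ge1$, and let $h=T/N$ be sufficiently small. There is a family of models with $k$ binary concepts and $Y\in[-1,1]^k$ such that:

(i) all have the same $P$ and are causally separable at every noise level;

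(ii) a single collection of learned denoisers and base rates has $\kappa_i\le3\varepsilon^2$ for all $i$ in every model;

(iii) for any output laws $(q_z)$, some model has $\mathbb E_Z\operatorname{KL}\big(\operatorname{Law}(Y_{1/T}\mid Z)\,\|\,q_Z\big)\ge ck\varepsilon$.

(Proof in Appendix B.)

So for separable binary concepts with $\kappa_i\le\kappa\le3/4$, the best worst-case error as $h\to0$ is of order $k\sqrt\kappa$. The allocation sampler attains it.

## 5 Related Work

The closest work is [Wan+23], from which we take the latent concept model and the structural assumptions. Their theorems assume that the input prompts elicit product distributions. Additive composition [Liu+22] is justified by conditional independence of the concepts given the image, as are conjunctions in the exact logical calculus of [Ale+26]. Bradley et al. [Bra+25] prove exact composition when each prompt changes its own coordinates and leaves the background law of the rest unchanged. Confounding generally violates these hypotheses. Gaudi et al. [GSB25] document the resulting failures and address them with a new training objective that uses joint labels. We know of no earlier generation-time rule that is exact under arbitrary unknown dependence. MagicFusion [Zha+23] selects a model at each pixel by the size of its guidance, and can be seen as a heuristic precursor of allocation.

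Extrapolation to the affine hull is due to [Mah+25], in a setting with joint labels. Proposition 3.5 is close to the minimum information principle of [GT04], and to the optimization over couplings in [Ber+14]. The program in Definition 3.1 is classical [YKL75; Hel76]. Our contribution is that its solutions deconfound scores and give a sampler with the optimal error rate.

The analysis also uses known tools. Lemma B.1 follows the information-theoretic approach of [RP25]. The calculation in Lemma 2.2(ii) is the one behind Feynman–Kac corrections [Skr+25b], and likelihoods are tracked along diffusion paths in [Skr+25a].

## 6 Discussion

Confounding is a main reason to want concept algebra, and it also corrupts the prompts from which the algebra is built. We have shown that the structural assumptions of the algebra are enough to break this circle.

Three limitations remain. First, every value of every relevant concept needs a prompt, and an unlisted concept correlated with several listed ones can destroy separability. Second, separability at all noise levels is a strong assumption. Theorem 4.2 does not need it, but $\Gamma$ can be large without it, and we have not measured $\Gamma$ on trained models. Third, the guarantee for learned scores averages over $P$. It transfers to targets $Q\le MP$ at the cost of a factor $M$. For combinations of probability zero, our guarantee requires exact scores; see [Soi+26] on failures of composition out of distribution.

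## A Algorithm Pseudocode

**Algorithm 1** Concept Allocation for Diffusion Models

**Require** target $z$, denoisers $\hat\mu_i$, base rates $\hat m_{i,0}$, step size $h$, number of steps $N$.

1. Set $R_0=0$.
2. For $n=0,\dots,N-1$:
   - Evaluate $\hat\mu_{i,n}(a)$ for all $i$ and $a$.
   - Set $\hat F_{i,n}=\operatorname{Cov}_{a\sim\hat m_{i,n}}\big(\hat\mu_{i,n}(a)\big)$.
   - Find $\hat\Pi_n$ maximizing $\sum_i\operatorname{tr}(\Pi_i\hat F_{i,n})$ subject to $\Pi_i\succeq0$ and $\sum_i\Pi_i=I$.
   - Draw $R_{n+1}\sim\mathcal N\big(R_n+h\sum_i\hat\Pi_{i,n}\hat\mu_{i,n}(z_i),\,hI\big)$.
   - Update the weights by (6).
3. Return $R_N/(Nh)$.

## B Proofs

### B.1 Separability

*Proof of Lemma 2.2.* By change of variables, separability gives

$$
p(y\mid z)=w_0(y)\prod_ip(y^i\mid z_i),\tag{7}
$$

where $w_0$ does not depend on $z$. For (i), take $v_0=\nabla\log w_0$ and $v_i(a)=J_i^\top\nabla_{y^i}\log p(y^i\mid a)$.

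For (ii), let $f_z(y,t)$ be the log-density of $Y_t$ given $z$. Fix $z^\circ$, and let $\alpha_{i,a}$ be the change in $f_{z^\circ}$ when concept $i$ is set to $a$. Applying (7) to $Y_t$ gives $f_z=f_{z^\circ}+\sum_i\alpha_{i,z_i}$ throughout the interval. Put $v_i(a)=\nabla\alpha_{i,a}$.

The heat equation says that $2\partial_tf_z=\Delta f_z+|\nabla f_z|^2$. Take its alternating sum over the four combinations obtained from $z^\circ$ by optionally setting $z_i=a$ and optionally setting $z_j=b$. The linear terms cancel, leaving $0=2\langle v_i(a),v_j(b)\rangle$. ∎

*Proof of Proposition 3.5.* Normalize (7) as $p(y\mid z)=w(y)\prod_if_i(z_i,y)$ with $\sum_af_i(a,y)=1$. Then $w=\sum_zp(\cdot\mid z)$. Both $w(Y)/p(Y)$ and $w(Y)/p(Y\mid Z)$ are at least 1 and have expectation $\prod_iL_i$. Also,

$$
1\le1/f_i(Z_i,Y)\le w(Y)/p(Y\mid Z).
$$

So $\log(w(Y)/p(Y))$ and every $\log f_i(Z_i,Y)$ are integrable. The same holds in the second model, which has the same marginal $p(y)$.

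Therefore $\log\frac{p(Y\mid Z)}{p'(Y\mid Z)}$ is a sum of integrable terms, each depending on a single pair $(Z_i,Y)$. It has the same expectation under both models. Under the first, this expectation is an average of KL divergences. Under the second, it is the negative of such an average. Hence it is zero, and $p(\cdot\mid z)=p'(\cdot\mid z)$ whenever $P(z)>0$. The log-ratio is linear in $e(z)$, so equality extends to the hull. ∎

### B.2 The upper bound

For a process $X=(X_n)_{n<N}$, write $\|X\|^2=h\sum_n\mathbb E|X_n|^2$. The symbol $\mathbb E$ always refers to the true law of $(Z,Y,R)$. The sampler's weights and allocations are functions of the path, and we evaluate them on the true path. We begin with three standard estimates.

**Lemma B.1.** Let $\mu_n^C=\mathbb E[Y\mid C,R_{0:n}]$. For every bounded drift $b$,

$$
\operatorname{Err}(b)=\operatorname{Err}(\mu^C)+\tfrac12\|\mu^C-b\|^2,\qquad0\le\operatorname{Err}(\mu^C)\le hD^2/2.
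$$

*Proof.* Given $(Y,C)$, the true chain has Gaussian steps. The expected KL divergence from its law to the sampler's law is therefore $\frac12\|Y-b\|^2$. This also equals $I(Y;R_{0:N}\mid C)+\operatorname{Err}(b)$. The first claim follows from $\|Y-b\|^2=\|Y-\mu^C\|^2+\|\mu^C-b\|^2$.

Let $M(\tau)$ be the minimum mean squared error for estimating $Y$ from $(C,\sqrt\tau\,Y+G)$. It is nonincreasing and at most $D^2$. The I-MMSE identity [GSV05] states that $I(Y;\sqrt T\,Y+G\mid C)=\frac12\int_0^TM$. By sufficiency of $R_N$,

$$
\operatorname{Err}(\mu^C)=\frac h2\sum_{n<N}M(nh)-\frac12\int_0^TM(\tau)\,d\tau\le\frac h2M(0).\qquad∎
$$

**Lemma B.2.** Suppose $hD^2\le1$. Let $\nu,\nu'$ be the densities of $hU+\sqrt h\,G$ and $hU'+\sqrt h\,G$, where $U,U'\in K$ are independent of $G$. Put $H=1-\int\sqrt{\nu\nu'}$. Then

$$
h|\mathbb EU-\mathbb EU'|^2\le16H\le8\operatorname{KL}(\nu\|\nu').
$$

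*Proof.* For a unit vector $u$, let $f(x)=\langle u,x-h\mathbb EU\rangle/\sqrt h$. Its second moment under either density is at most $1+hD^2\le2$. By Cauchy–Schwarz,

$$
h\langle u,\mathbb EU-\mathbb EU'\rangle^2=\Big(\int f(\nu-\nu')\Big)^2\le\int f^2(\sqrt\nu+\sqrt{\nu'})^2\int(\sqrt\nu-\sqrt{\nu'})^2\le8\cdot2H.
$$

Maximize over $u$. Finally, Jensen's inequality gives $\operatorname{KL}(\nu\|\nu')\ge-2\ln(1-H)\ge2H$. ∎

**Lemma B.3.** Suppose $\operatorname{KL}(\mathbb P\|\hat{\mathbb P})\le\kappa\le1$. If $X\ge0$ is bounded and $\hat{\mathbb E}e^{X/\beta}\le2$, then $\mathbb EX\le2\beta$ and $|\mathbb EX-\hat{\mathbb E}X|\le2\beta\sqrt\kappa$.

*Proof.* The Donsker–Varadhan inequality gives $\lambda\mathbb EX/\beta\le\kappa+\ln\hat{\mathbb E}e^{\lambda X/\beta}$ for real $\lambda$. Taking $\lambda=1$ proves the first claim. For $|\lambda|\le1$ and $x\ge0$, we have $e^{\lambda x}\le1+\lambda x+\lambda^2(e^x-1)$. Hence

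$$
\lambda(\mathbb EX-\hat{\mathbb E}X)/\beta\le\kappa+\lambda^2.
$$

Take $\lambda=\pm\sqrt\kappa$. The case $\kappa=0$ is immediate. ∎

The key step is that the learned and true variation matrices agree after summing along the path. The reason is that a concept can reveal only about $\log L_i$ nats in total, however long the path is.

Let $\bar\mu_n=\mathbb E[Y\mid R_{0:n}]$, and let $F_{i,n}$ be the covariance of $\mu_{i,n}(Z_i)$ given $R_{0:n}$.

**Lemma B.4.** Suppose $hD^2\le1$ and $\kappa_i\le1$. If each $A_n$ is a function of $R_{0:n}$ with $0\preceq A_n\preceq I$, then

$$
\Big|h\sum_{n<N}\mathbb E\operatorname{tr}\big(A_n(F_{i,n}-\hat F_{i,n})\big)\Big|\le130\sqrt{\kappa_i}\,\log_2L_i.
$$

*Proof.* Drop the index $i$ from $\kappa_i$, $L_i$ and all hatted quantities. Put $C=Z_i$ and $\beta=16\log_2L\ge16$.

Let $\hat{\mathbb P}$ be the law of $(C,R_{0:N})$ obtained by drawing $C\sim\hat m_0$ and running the sampler with drift $\hat\mu_n(C)$. By the chain rule, the KL divergence from the true law to $\hat{\mathbb P}$ is $\kappa$. By (6), $\hat m_n$ is the posterior of $C$ given $R_{0:n}$ under $\hat{\mathbb P}$. Define

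$$
\tilde\mu_n=\sum_a\hat m_n(a)\hat\mu_n(a),\qquad\hat r_n=\hat\mu_n(C)-\tilde\mu_n,\qquad r_n=\mu_{i,n}(C)-\bar\mu_n.
$$

**Part I: Exponential moments under the learned model**

Let $\varphi_n^a$ be the density of $\mathcal N(h\hat\mu_n(a),hI)$, and let $\bar\varphi_n=\sum_a\hat m_n(a)\varphi_n^a$. The update multiplies $\hat m_n(a)$ by $\varphi_n^a/\bar\varphi_n$, evaluated at $R_{n+1}-R_n$. Lemma B.2 therefore gives

$$
\hat{\mathbb E}\big[\hat m_{n+1}(C)^{-1/2}\mid C,R_{0:n}\big]=\hat m_n(C)^{-1/2}\int\sqrt{\varphi_n^C\bar\varphi_n}\le\hat m_n(C)^{-1/2}e^{-h|\hat r_n|^2/16}.
$$

So $\hat m_n(C)^{-1/2}\exp\big(\frac h{16}\sum_{l<n}|\hat r_l|^2\big)$ is a supermartingale under $\hat{\mathbb P}$. Put $V_n=h\sum_{l=n}^{N-1}|\hat r_l|^2$. Using $\hat m_N\le1$ and then averaging over $C$, we obtain

$$
\hat{\mathbb E}\big[e^{V_n/16}\mid R_{0:n}\big]\le\sum_a\sqrt{\hat m_n(a)}\le\sqrt L.
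$$

By Jensen's inequality,

$$
\hat{\mathbb E}e^{V_0/\beta}\le\sqrt2,\qquad\hat{\mathbb E}[V_n\mid R_{0:n}]\le8\ln L\le\beta/2.
$$

Next put $u_n=h\operatorname{tr}\hat F_n=\hat{\mathbb E}[h|\hat r_n|^2\mid R_{0:n}]$ and $U=\sum_nu_n$. Then $\hat{\mathbb E}[\sum_{l\ge n}u_l\mid R_{0:n}]\le\beta/2$. As in Khas'minskii's lemma, we sum out the largest index repeatedly to get

$$
\hat{\mathbb E}U^j\le j!\sum_{n_1\le\dots\le n_j}\hat{\mathbb E}[u_{n_1}\cdots u_{n_j}]\le j!\,(\beta/2)^j.
$$

Thus $\hat{\mathbb E}e^{U/\beta}\le2$.

**Part II: Passing to the true law**

Let $V_A=h\sum_n|\hat r_n|^2_{A_n}$ and $U_A=h\sum_n\operatorname{tr}(A_n\hat F_n)$. These are bounded, with $0\le V_A\le V_0$ and $0\le U_A\le U$. Since $A_n$ depends only on $R_{0:n}$, we have $\hat{\mathbb E}V_A=\hat{\mathbb E}U_A$. Applying Lemma B.3 to $V_A$, $U_A$ and $V_0$ gives

$$
|\mathbb EV_A-\mathbb EU_A|\le4\beta\sqrt\kappa,\qquad\|\hat r\|^2=\mathbb EV_0\le2\beta.\tag{8}
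$$

**Part III: Passing to the true denoisers**

Lemma B.1 gives $\|\mu_i(C)-\hat\mu(C)\|^2\le2\kappa$.

The KL divergence between the two laws of the path alone is at most $\kappa$. By the chain rule, it is the expected sum of the divergences between the laws of the next increment given $R_{0:n}$. These laws have the form in Lemma B.2, with mixing means $\bar\mu_n$ and $\tilde\mu_n$. Hence $\|\bar\mu-\tilde\mu\|^2\le8\kappa$.

It follows that $\|r-\hat r\|\le\sqrt{2\kappa}+\sqrt{8\kappa}=\sqrt{18\kappa}$. Since $\mathbb E\operatorname{tr}(A_nF_{i,n})=\mathbb E|r_n|^2_{A_n}$,

$$
\Big|h\sum_n\mathbb E\operatorname{tr}(A_nF_{i,n})-\mathbb EV_A\Big|\le2\|\hat r\|\,\|r-\hat r\|+\|r-\hat r\|^2\le12\sqrt{\beta\kappa}+18\kappa\le\tfrac{33}8\beta\sqrt\kappa.
$$

The last step uses $\beta\ge16$ and $\kappa\le1$. Adding the first bound in (8) gives $\frac{65}8\beta\sqrt\kappa=130\sqrt\kappa\log_2L$. ∎

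*Proof of Theorem 4.2.* By Lemma B.1 and (3),

$$
\operatorname{Err}(\hat b)-\operatorname{Err}(\mu)\le\frac h2\sum_{n,i}\mathbb E\big|\mu_n(Z)-\hat\mu_{i,n}(Z_i)\big|^2_{\hat\Pi_{i,n}}.
$$

Split each difference at $\mu_{i,n}(Z_i)$. The vector $\mu_n(Z)-\mu_{i,n}(Z_i)$ has mean zero given $(Z_i,R_{0:n})$, so the cross terms vanish. Therefore

$$
\operatorname{Err}(\hat b)-\operatorname{Err}(\mu)\le\mathcal L(\hat\Pi)+\frac12\sum_i\|\mu_i(Z_i)-\hat\mu_i(Z_i)\|^2\le\mathcal L(\hat\Pi)+\sum_i\kappa_i.\tag{9}
$$

The same conditional orthogonality gives, for every routing $\Pi$,

$$
\mathcal L(\Pi)=\frac12\|\mu(Z)-\bar\mu\|^2-\frac h2\sum_{n,i}\mathbb E\operatorname{tr}(\Pi_{i,n}F_{i,n}).
$$

By the choice of $\hat\Pi_n$, we have $\sum_i\operatorname{tr}\big((\Pi_{i,n}-\hat\Pi_{i,n})\hat F_{i,n}\big)\le0$. Hence

$$
\mathcal L(\hat\Pi)-\mathcal L(\Pi)\le\frac h2\sum_{n,i}\mathbb E\operatorname{tr}\big((\Pi_{i,n}-\hat\Pi_{i,n})(F_{i,n}-\hat F_{i,n})\big)\le130\sum_i\sqrt{\kappa_i}\log_2L_i,
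$$

where we applied Lemma B.4 once to $\Pi_i$ and once to $\hat\Pi_i$. Take the infimum over $\Pi$, substitute into (9), and use $\kappa_i\le\sqrt{\kappa_i}\log_2L_i$. This proves the first bound.

For the second, route each step $n\ge1$ by a measurably chosen optimal allocation for the true $F_{i,n}$. By (5) and Tweedie's formula, these steps contribute nothing to $\mathcal L$. At $n=0$, giving everything to concept 1 contributes at most $hD^2/2$. So $\Gamma\le hD^2/2$, and Lemma B.1 gives $\operatorname{Err}(\mu)\le hD^2/2$. ∎

### B.3 The lower bound

*Proof of Theorem 4.3.* Divide the concepts and the image coordinates into $k/2$ independent pairs. Within a pair, let $Z_1,Z_2$ be uniform signs with $P(Z_1\ne Z_2)=\varepsilon$. Let $B_1,B_2$ be independent signs of mean $1/2$, independent of $Z$. The two image coordinates are either

$$
(Z_1B_1,\ Z_2B_2)\qquad\text{or}\qquad(Z_2B_1,\ Z_1B_2).
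$$

A vector $\sigma\in\{0,1\}^{k/2}$ records the choice in each pair. Given $z$, the coordinates are independent and each depends on one concept. Adding noise preserves this, which proves (i).

As the learned model, use the exact denoisers and base rates of the model $\sigma=0$. Condition on $Z_i=a$. The other pairs are independent of the pair containing $i$, and their image laws do not depend on $\sigma$. In the pair containing $i$, the two coordinates are independent signs with means $a/2$ and $a(1-2\varepsilon)/2$, in an order determined by $\sigma$.

For signs with means $x,x'\in[-\frac12,\frac12]$, we have $\operatorname{KL}\le\chi^2\le\frac43(x-x')^2$. So the divergence from the conditional image law under $\sigma$ to that under $0$ is at most $8\varepsilon^2/3$.

We use the mismatched estimation identity [Ver10]. It states that the KL divergence between two laws observed through $\sqrt T\,Y+G$ equals half the integral, over signal-to-noise ratios in $[0,T]$, of the mean squared difference of their denoisers under the first law. By Lemma B.1, $\kappa_i$ differs by at most $hD^2/2$ from a Riemann sum for this quantity, averaged over $a$. The integrand is bounded and continuous. By data processing, $\lim_{h\to0}\kappa_i\le8\varepsilon^2/3$. There are finitely many $i$ and $\sigma$, so (ii) follows.

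Finally, draw $\sigma$ uniformly and independently of $Z$. For any $(q_z)$, the average over $\sigma$ of the error in (iii) is at least $I(\sigma;Y_{1/T}\mid Z)$. This mutual information is a sum over the independent pairs.

In each pair, $Z_1\ne Z_2$ with probability $\varepsilon$. On that event, the two choices give distinct image laws, with means $\pm(\frac12,-\frac12)$, and these laws do not depend on $\varepsilon$. At $T=1$, the noised pair then carries some absolute amount $c_0>0$ of information about the choice. By data processing, it carries at least this much for every $T\ge1$. The average error is therefore at least $c_0k\varepsilon/2$, and some $\sigma$ attains this bound. ∎
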